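# Toward the Exact Limit of Deep Operator Splitting for Image Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep operator splitting restores an image by alternating a data step with a network trained to remove Gaussian noise. Existing analyses of image completion either reach only a critical point, which may be far from the image, or constrain the network away from its training distribution. We determine exactly when denoising accuracy alone suffices. Suppose that each of $n$ pixels is observed with probability $\delta$, and that the network reduces Gaussian noise of level $\sigma$ to a pixelwise error $\kappa\sigma$ with overwhelming probability. If $\delta>\operatorname{erf}(\kappa/\sqrt2)$, a new scheme called Recycled Gaussian Splitting (RGS) recovers the true image to accuracy $\varepsilon$ with $\mathrm{poly}(n)\log(1/\varepsilon)$ network calls. The network only needs to be measurable, and one mask serves all iterations. If $\delta<\operatorname{erf}(\kappa/\sqrt2)$, every black-box method needs exponentially many calls. We also find the optimal linear rate within a factor of four, and show that the barrier persists for Bayes-optimal denoisers up to a factor of order $\sqrt{\log(1/\delta)}$.

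## 1 Introduction

We study the recovery of an image $x\in[-1,1]^n$ from

$$y=M\odot x,\tag{1}$$

where the known mask $M$ has independent Bernoulli($\delta$) entries and $0<\delta<1$. All prior knowledge is held by a network $\mathcal T_d(\cdot,\sigma)$ trained to estimate $x$ from $x+\sigma Z$, with $Z\sim N(0,I)$. Random sampling in any orthonormal basis has the same form, since Gaussian noise is rotation invariant.

Liu et al. [1] inserted such a network into a splitting method with relaxed coordinate updates. On problem (1), they reported convergence in about a dozen iterations and a gain of about 3 dB over classical splitting. Their theory concerns convergence to a critical point of a nonconvex model and does not use the quality of the network. This leaves open the question behind the method: when does a good denoiser lead the iteration to the true image, and how fast?

### 1.1 Related Works

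Using denoisers inside splitting schemes goes back to [2]. Convergence to a fixed or critical point has been studied through safeguards [1], Lipschitz conditions [3] and gradient-structured networks [4]. The recovery bounds in [5, 6] depend on Lipschitz constants of the denoiser. Other works inject noise so that the network inputs resemble training data [7, 8], but the inputs still differ in law from $x+\sigma Z$.

For dense random matrices, state evolution predicts recovery from denoising performance [9, 10, 11]. A mask does not mix pixels, so this mechanism is unavailable. Reusing the mask is a second obstacle. Analyses of matrix completion often draw a fresh mask at each step, making the sample size grow with the accuracy [12]. Leave-one-out arguments avoid this for specific smooth iterations [13].

On the negative side, Gupta et al. [14] proved that posterior sampling from approximate scores is hard for a fixed mask, assuming one-way functions. Xun and Price [15] proved query lower bounds for unconditional sampling. We borrow their use of random codebooks and comparison with an uninformative oracle.

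Several other ingredients have precedents. Our basic data step is a Doeblin minorization. Transforming one statistical experiment into another goes back to Blackwell [16]; see [17, 18] for efficient transformations and Gaussian cloning. Dividing a mask into independent masks is standard [19]. Our order of visiting them is the usual conflict-free coloring of intervals [20], and its role recalls Nisan's recycling of random bits [21].

### 1.2 Contributions

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put

$$a=\Phi^{-1}\big((1+\delta)/2\big).$$

Then $\kappa<a$ is equivalent to $\delta>\operatorname{erf}(\kappa/\sqrt2)$. Doeblin's argument converts an estimate with error $\tau$ into one Gaussian input of level $\tau/a$, but it spends the whole mask on that step. We show that a single mask supports a convergent iteration with no loss in the threshold.

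- **Exact threshold.** Efficient black-box completion is possible for $\kappa<a$ and impossible for $\kappa>a$. For a general denoising error curve $R(\sigma)$, the attainable accuracy is governed by the equation $\tau=R(\tau/a)$.
- **Nearly optimal rate.** If $4\kappa<a$, one call per iteration gives the linear rate $4\kappa/a$. No method can guarantee a rate below $\kappa/a$.
- **Bayes-optimal networks.** Even with the posterior mean available at every input to exponential precision, order $\kappa n/\sqrt{\log(1/\kappa)}$ pixels can be necessary, although $\kappa^2n$ pixels determine the image.

## 2 Recycled Gaussian Splitting Method

Define $\psi(v)=-\log(2\Phi(-v))$ for $v\ge0$. For a standard normal $G$, we have $\psi'(v)=\mathbb E[G\mid G>v]$ and $\psi''=\psi'(\psi'-v)=1-\operatorname{Var}(G\mid G>v)$. Hence

$$\psi(0)=0,\qquad \psi'(v)>v,\qquad 0<\psi''(v)<1.\tag{2}$$

The *weight* of a mask of rate $p$ is $-\log(1-p)$. Thus $M$ has weight $\psi(a)$.

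### 2.1 Gaussianizing Data Step

Let $v$ be an estimate of $x$, and let $M'$ be a mask of weight $\psi(b)$ and rate $p$. We define $q=\mathcal T_f(v,\sigma,b;M')$ by $q_i=v_i+\sigma W_i$. The $W_i$ are drawn independently, with density

$$\frac{\phi(|w|+b)}{1-p}\ \text{ if }M'_i=0,\qquad \frac{\phi(w-e_i)-\phi(|w|+b)}{p}\ \text{ if }M'_i=1.\tag{3}$$

Here $e_i$ is $(x_i-v_i)/\sigma$ clipped to $[-b,b]$. Only observed pixels are used. When no clipping occurs, the mean of $q$ given $M'$ is $v-p^{-1}M'\odot(v-x)$. So $\mathcal T_f$ is a gradient step on the data term, followed by centered noise of a particular shape.

### 2.2 Relaxed Coordinate Updating Scheme

Step (3) builds a Gaussian input from nothing. Improving an existing input is cheaper. Fix $0<\kappa<b$, and let $M'$ have weight $\psi(b)-\psi(\kappa)$ and rate $p$. Define an odd increasing bijection $H$ of $\mathbb R$ by

$$\psi(b+H(u))-\psi(b)=\psi(\kappa+u)-\psi(\kappa),\qquad u\ge0.\tag{4}$$

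Let $f_\zeta$ be the density of $H(U)$ for $U\sim N(\zeta\kappa,1)$.

Given a noisy pixel $r_i$ of level $s$ and a scalar estimate $v$ of $x_i$, set

$$\mathtt{cu}(r_i,v,s;M'_i)=v+(\kappa s/b)W.$$

If $M'_i=0$, take $W=H((r_i-v)/s)$. If $M'_i=1$, draw $W$ with density

$$\frac{\phi(w-\zeta b)-(1-p)f_\zeta(w)}{p},\tag{5}$$

where $\zeta$ is $(x_i-v)/(\kappa s)$ clipped to $[-1,1]$. At a missing pixel, the result lies between $r_i$ and $v$. This is a nonlinear counterpart of the relaxed coordinate update in [1].

### 2.3 Splitting with a Recycled Mask

A mask of rate $\delta$ can be split into finitely many independent masks whose weights sum to at most its own. To obtain rates $p_j$, put $\delta'=1-\prod_j(1-p_j)\le\delta$. At each observed pixel, with probability $\delta'/\delta$, draw independent Bernoulli($p_j$) bits conditioned on not all being zero. In every other case, set all bits to zero. The unconditional law is the required product law.

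We use masks $M^j$ of weights $\psi(2^{-j}a)$, $j\ge1$. By convexity, these weights sum to at most $\psi(a)$. Iteration $t$ uses $M^{j(t)}$, where $2^{j(t)-1}$ is the largest power of two dividing $t$:

$$j(1),j(2),\ldots=1,2,1,3,1,2,1,4,\ldots$$

### 2.4 The Complete Algorithm

A *denoiser* $\mathcal D$ is a Borel function of $(q,\sigma)$, fresh random coins and fixed side information $S$. It keeps no state between calls. The side information may include network weights or a reserved part of the observations.

**Condition 1** (Denoising accuracy). $\mathcal D$ is $(\kappa,\varepsilon,\eta)$-*accurate* if, for every positive $\sigma\ge\varepsilon/\kappa$,

$$\mathbb P\big(\|\mathcal D(x+\sigma Z,\sigma)-x\|_\infty>\kappa\sigma\big)\le\eta .$$

Here $Z$ is independent of $(x,S)$, and the probability is over $x$, $S$, $Z$ and the coins.

> **Algorithm 1.** Basic RGS, for a denoiser $\mathcal D$ with $4\kappa<a$
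>
> 1. Split the mask as in Section 2.3. Set $x^0=0$ and $\tau_0=1$.
> 2. For $t=1,2,\ldots$, while $\tau_{t-1}>\varepsilon$:
>    - $b_t=2^{-j(t)}a$ and $\sigma_t=\max\{\tau_{t-1}/b_t,\ \varepsilon/\kappa\}$;
>    - $q^t=\mathcal T_f(x^{t-1},\sigma_t,b_t;M^{j(t)})$;
>    - $x^t=\mathcal D(q^t,\sigma_t)$ and $\tau_t=\kappa\sigma_t$.

> **Algorithm 2.** Boosted denoiser $\mathcal D^+(q,\sigma)$
>
> Parameters: $\gamma\in(0,1)$, $b=(1+\gamma)\kappa$, and a mask $M'$ of weight $\psi(b)-\psi(\kappa)$.
>
> 1. Draw $\omega\sim N(0,I)$. Set $r=q+\gamma\sigma\omega$ and $\bar r=q-\sigma\omega/\gamma$.
> 2. Set $s=\sigma\sqrt{1+\gamma^2}$ and $s'=s/(1+\gamma)$.
> 3. For $i=1,\ldots,n$:
>    - form $u$ from $r$ by adding fresh $N(0,s^2-s'^2)$ noise to each coordinate $k<i$ and replacing coordinate $i$ by $\bar r_i$;
>    - set $v=[\mathcal D(u,s)]_i$ and $r_i\leftarrow\mathtt{cu}(r_i,v,s;M'_i)$.
> 4. Return $\mathcal D(r,s')$.

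The complete RGS method nests Algorithm 2 a constant number of times, starting from $\mathcal T_d$. It then runs Algorithm 1 with the resulting denoiser and the remaining weight. Densities (3) and (5) are explicit and one-dimensional, so they can be sampled by inversion or rejection.

## 3 Convergence Analysis

**Assumption 1.** The image $x\in[-1,1]^n$ is random or deterministic, and $M$ is independent of $(x,S)$. The network $\mathcal T_d$ is $(\kappa,\varepsilon,\eta)$-accurate, with $\varepsilon,\eta\in(0,1)$.

Propositions 1, 2 and 3 show that the updates produce exact Gaussians, that mask reuse preserves this, and that boosting improves the denoiser. Theorem 1 and Corollary 1 then give the exact limit. Theorems 2 and 3 treat the rate and Bayes-optimal networks. Full proofs are in the Appendix.

**Proposition 1** (Exact Gaussian updates). *Expressions (3) and (5) are probability densities. For fixed $x$ and $v$, averaging over the mask gives the following.*

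*(a) If $\|v-x\|_\infty\le b\sigma$, then $\mathcal T_f(v,\sigma,b;M')\sim N(x,\sigma^2I)$.*

*(b) If $|v-x_i|\le\kappa s$ and $r_i\sim N(x_i,s^2)$ is independent of $M'_i$, then $\mathtt{cu}(r_i,v,s;M'_i)\sim N(x_i,(\kappa s/b)^2)$.*

For the analysis only, define the *guarded run* of Algorithm 1 by projecting each $x^t$ onto $\{v:\|v-x\|_\infty\le\tau_t\}$. It equals the actual run until the denoiser first exceeds its error bound.

**Proposition 2** (Recycling). *For every denoiser and every $t$, the input $q^t$ in the guarded run has law $N(x,\sigma_t^2I)$ conditionally on $(x,S)$.*

**Remark 1.** Every interval of iterations contains a mask that is used only once in that interval. Averaging over this mask erases the preceding part of the interval. The inputs need not be jointly independent, but a stateless network sees only one at a time.

**Proposition 3** (Boosting). *Let $\mathcal D$ be $(\kappa,\varepsilon,\eta)$-accurate, and let $M'$ be independent of $(x,S)$. Then $\mathcal D^+$, with side information $(S,M',M'\odot x)$, is $(\theta\kappa,\ \varepsilon,\ 3n\eta^{\gamma^2/2})$-accurate, where*

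$$\theta=\frac{\sqrt{1+\gamma^2}}{1+\gamma}<1.$$

**Remark 2.** For small $\gamma$, boosting lowers $\kappa$ by about $\gamma\kappa$ and spends weight about $\gamma\kappa\psi'(\kappa)$. Driving the ratio to zero therefore costs about $\int_0^\kappa\psi'=\psi(\kappa)$. The available weight is $\psi(a)$.

A *black-box method* is any randomized algorithm that receives $(M,y)$ and calls the network adaptively at arbitrary pairs $(q,\sigma)$. Its computation is unrestricted.

**Theorem 1** (Exact threshold). *Fix $\delta\in(0,1)$ and $\kappa>0$.*

*(a) If $\delta>\operatorname{erf}(\kappa/\sqrt2)$, there are $L\in\mathbb N$ and $c>0$, depending only on $(\delta,\kappa)$, with the following property. Under Assumption 1, RGS makes at most $T(n+1)^L$ calls, where $T=\lceil\log_2(1/\varepsilon)\rceil$, and its output satisfies*

$$\mathbb P\big(\|\hat x-x\|_\infty\le\varepsilon\big)\ge1-9Tn^2\eta^c .$$

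*(b) If $\delta<\operatorname{erf}(\kappa/\sqrt2)$, there is $c>0$ such that the following holds for all large $n$. For every black-box method with at most $e^{cn}$ calls, there are an image $x\in\{\pm1\}^n$ and a $(\kappa,0,e^{-cn})$-accurate network on which, with probability at least $1-e^{-cn}$, the method errs by at least $1$ on at least $\Phi(-\kappa)n$ pixels.*

The same threshold determines the attainable accuracy for a general error curve.

**Corollary 1.** *Fix $\delta,\varepsilon\in(0,1)$ and a continuous nondecreasing function $R\ge0$. Consider networks whose sup-norm error at each level $\sigma$ exceeds $R(\sigma)$ with probability at most $\eta=n^{-\omega(1)}$.*

*(a) If $R(\tau/a)<\tau$ for all $\tau\in[\varepsilon,1]$, polynomially many calls give error at most $\varepsilon$ with probability $1-o(1)$.*

*(b) If $R(\tau/a)>\tau$ for some $\tau\in[\varepsilon,1]$, every black-box method with $e^{o(n)}$ calls has error at least $\tau$ with probability $1-o(1)$ on some such instance.*

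**Theorem 2** (Linear rate).

*(a) Let Assumption 1 hold with $\rho=4\kappa/a<1$. Algorithm 1 with $\mathcal D=\mathcal T_d$ stops within $T=\lceil\log(1/\varepsilon)/\log(1/\rho)\rceil$ calls. With probability at least $1-T\eta$, all its iterates satisfy*

$$\|x^t-x\|_\infty\le\max\{\rho^t,\varepsilon\},$$

*and the last has error at most $\varepsilon$.*

*(b) Let $0<\rho_0<\min\{1,\kappa/a\}$. There is $c=c(\delta,\kappa,\rho_0)>0$ with the following property. Suppose a black-box method makes $N$ calls in $T$ adaptive rounds, and $k=\lfloor n/(T+1)\rfloor\ge1$. Then for some image and some $(\kappa,0,Te^{-ck})$-accurate network, its sup-norm error is at least $\rho_0^T$ with probability at least $1-(NT+1)e^{-ck}$.*

The networks in these lower bounds are deliberately unhelpful on atypical inputs. The next result shows that nearly the same barrier holds without this freedom.

**Theorem 3** (Bayes-optimal networks). *Fix a sufficiently small $\delta>0$ and put $\kappa=72\,\delta\sqrt{\log(e/\delta)}$, so that $\kappa^2<\delta$. There is $c>0$ such that, for large $n$ and every black-box method with at most $e^{cn}$ calls, some prior $\pi$ and some $\Delta\le e^{-cn}$ have the following properties. Let $x\sim\pi$, and let each call return*

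$$\mathbb E_\pi[x\mid x+\sigma Z=q]+\Delta(1+\|q\|_\infty)\,\omega,$$

*with a fresh $\omega\sim N(0,I)$ representing finite precision.*

*(a) With probability at least $1-e^{-cn}$, the image lies in $\{\pm1\}^n$, and an estimator knowing $\pi$ recovers it exactly from a mask of rate $\kappa^2$.*

*(b) The network is $(\kappa,e^{-cn},e^{-cn})$-accurate.*

*(c) Given a mask of rate $\delta$, the method errs by at least $1$ on at least $n/4$ pixels with probability at least $1-e^{-cn}$.*

**Remark 3.** Condition 1 is strong, and we do not claim that it holds for current networks on photographs. Some pixelwise requirement is unavoidable, since a few isolated spikes are easy to denoise on average but impossible to complete. The randomness of the mask is also essential. If a constant fraction of missing pixels is fixed in advance, the proof of Theorem 1(b) applies to those pixels with $\delta=0$ and rules out every $\kappa>0$.

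## 4 Applications

In this section $x\in[-1,1]^n$ is fixed and $T=\lceil\log_2(1/\varepsilon)\rceil$.

### 4.1 Completion from Mean Squared Errors

Condition 1 follows from second moments at a logarithmic cost.

**Corollary 2.** *Suppose $\mathbb E([\mathcal T_d(x+\sigma Z,\sigma)]_i-x_i)^2\le\kappa_0^2\sigma^2$ for all $i$ and $\sigma$. If $K$ is odd and $\delta\ge16\kappa_0\sqrt K$, then $KT$ calls give sup-norm error at most $\varepsilon$ with probability at least $1-Tne^{-K/8}$.*

For a model with $d$ degrees of freedom spread evenly over the pixels, such as an incoherent subspace, $\kappa_0^2$ is of order $d/n$. Up to logarithms, a black-box Gaussian denoiser then completes the image from $\sqrt{nd}$ pixels. Theorems 1(b) and 3 show that the linear dependence of $\delta$ on the denoising ratio, which produces this square root, cannot in general be made quadratic.

### 4.2 Task-specific Operators without Fresh Samples

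A denoiser may use reserved observations. RGS therefore also applies to task-specific updates, learned or derived from a nonconvex model, that have only been analyzed with fresh samples.

**Corollary 3.** *Let $0<\eta\le1/2$. Suppose an update takes any fixed $(v,\tau)$ with $\|v-x\|_\infty\le\tau$, together with a fresh mask of rate $\delta_0$, and returns error at most $\tau/2$ with probability at least $1-\eta$. Put*

$$\ell=\sqrt{2\log(n/\eta)},\qquad K=\lceil\log_2(8\ell/\delta_0)\rceil .$$

*Then one mask of rate $\delta\ge(K+1)\delta_0$ and $KT$ updates give error at most $\varepsilon$ with probability at least $1-T(K+1)\eta$.*

Direct resampling would use $T$ masks of rate $\delta_0$. Here $K+1$ suffice, with no stability assumption on the update.

## 5 Conclusions

A black-box Gaussian denoiser with pixelwise ratio $\kappa$ supports efficient completion above the sampling rate $\operatorname{erf}(\kappa/\sqrt2)$, and not below it. RGS attains this threshold by controlling the law of the network inputs while reusing a single mask. The results are theoretical. Near the threshold, the exponent $L$ is large and $\eta$ must be very small. The critical case and the best constant between $1$ and $4$ in the linear rate remain open.

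## Appendix: Proofs

### A.1 Proposition 1

(a) We have $\int\phi(|w|+b)\,dw=2\Phi(-b)=1-p$. Also $\phi(w-e_i)\ge\phi(|w|+b)$, because $|e_i|\le b$. Both expressions in (3) are therefore densities, and their mixture is $\phi(w-e_i)$. Without clipping, this gives $q_i\sim N(x_i,\sigma^2)$, independently over $i$.

(b) We first prove that $bH(u)\ge\kappa u$ for $u\ge0$. For $z>0$, let

$$F(z)=\psi(z+\kappa u/z)-\psi(z)=\int_0^{\kappa u}\frac{\psi'(z+w/z)}{z}\,dw .$$

Write $m=z+w/z\ge z$. By (2), the derivative of the integrand in $z$ is

$$\frac{\psi''(m)(1-w/z^2)}{z}-\frac{\psi'(m)}{z^2}\le\frac1z-\frac{m}{z^2}\le0.$$

Thus $F(b)\le F(\kappa)$. By (4), this says $\psi(b+\kappa u/b)\le\psi(b+H(u))$, which proves the claim.

Equation (4) is equivalent to $\Phi(-b-H(u))=(1-p)\Phi(-\kappa-u)$. Differentiating gives $\phi(b+H)H'=(1-p)\phi(\kappa+u)$. Since $f_\zeta(H(u))=\phi(u-\zeta\kappa)/H'(u)$, for $u>0$ and $|\zeta|\le1$ we obtain

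$$\log\frac{(1-p)f_\zeta(H(u))}{\phi(H(u)-\zeta b)}=(1+\zeta)\big(\kappa u-bH(u)\big)+\frac{1-\zeta^2}{2}(\kappa^2-b^2)\le0.$$

The symmetry $(u,\zeta)\mapsto(-u,-\zeta)$ covers $u<0$. Hence (5) is nonnegative, and it integrates to one.

Under the hypotheses of (b), $\zeta$ is not clipped and $(r_i-v)/s\sim N(\zeta\kappa,1)$. Mixing the two branches gives $W\sim N(\zeta b,1)$. The output is thus normal with mean $v+\kappa s\zeta=x_i$ and standard deviation $\kappa s/b$. ∎

### A.2 Proposition 2

Condition on $(x,S)$ throughout. The numbers $\sigma_t,\tau_t$ are deterministic. Given the masks, the guarded inputs form a Markov chain, started from a dummy $q^0$. Its transition kernel $P_t$ depends on the masks only through $M^{j(t)}$.

The guard ensures $\|x^{t-1}-x\|_\infty\le\tau_{t-1}\le b_t\sigma_t$. Proposition 1(a) therefore gives

$$\mathbb E_{M^{j(t)}}P_t(q,\cdot)=\mu_t:=N(x,\sigma_t^2I)\quad\text{for every }q.\tag{6}$$

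We show by induction on $t-s$ that $\mathbb E[P_s\cdots P_t](q,\cdot)=\mu_t$ for all $s\le t$ and all $q$.

The function $j$ has a unique maximizer $m$ on $\{s,\ldots,t\}$, because a multiple of $2^{k+1}$ lies between any two odd multiples of $2^k$. So $M^{j(m)}$ occurs in only one factor of the product. Average over it first, holding the other masks fixed. By (6), the result is

$$\mu_mP_{m+1}\cdots P_t,$$

whatever distribution the earlier factors produced. If $m=t$, we are done. Otherwise, average over the remaining masks and apply the induction hypothesis to $\{m+1,\ldots,t\}$. Taking $s=1$ proves the proposition. ∎

### A.3 Proposition 3

Let $q=x+\sigma Z$ with $\sigma\ge\varepsilon/(\theta\kappa)$. Then $s>s'=\theta\sigma\ge\varepsilon/\kappa$, so Condition 1 applies at both levels. Given $(x,S)$, the vectors $r$ and $\bar r$ in step 1 are jointly Gaussian and uncorrelated. They are therefore independent, with laws $N(x,s^2I)$ and $N(x,s^2I/\gamma^2)$.

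Guard the run by clipping each $v$ to $[x_i-\kappa s,x_i+\kappa s]$. We claim that before step $i$ of the loop, conditionally on $(x,S,\bar r)$, the coordinates of $r$ are independent, with

$$r_k\sim N(x_k,s'^2)\ \ (k<i),\qquad r_k\sim N(x_k,s^2)\ \ (k\ge i).$$

This holds for $i=1$. At step $i$, the estimate $v$ uses only $(x,S,\bar r)$, the other coordinates $r_{-i}$ and fresh coins. The bit $M'_i$ has not yet been used. So, conditionally on $(x,S,\bar r,r_{-i},v)$, Proposition 1(b) applies and makes the new $r_i$ exactly $N(x_i,s'^2)$. The claim follows for all $i\le n+1$.

In particular, the final call has error at most $\kappa s'=\theta\kappa\sigma$, except with probability $\eta$.

Given $(x,S)$, the input $u$ at step $i$ has law $N(x,s^2I)$, except that coordinate $i$ has variance $s^2/\gamma^2$. With $z=(u_i-x_i)/s$, its density relative to $N(x,s^2I)$ is $\gamma e^{(1-\gamma^2)z^2/2}$. This is at most $\eta^{-1/2}$ when $z^2\le\log(1/\eta)$. The complementary event has probability at most $\eta^{\gamma^2/2}$. The guard thus acts at step $i$ with probability at most $\eta^{1/2}+\eta^{\gamma^2/2}$.

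The actual and guarded runs agree unless the guard acts. The total failure probability is at most $\eta+2n\eta^{\gamma^2/2}\le3n\eta^{\gamma^2/2}$. ∎

### A.4 Upper Bounds

**Theorem 2(a).** By Proposition 2 and Condition 1, the guard acts at each step with probability at most $\eta$. If it never acts, the actual run satisfies $\|x^t-x\|_\infty\le\tau_t$ throughout. Moreover,

$$\sum_{s\le t}j(s)=\sum_{k\ge0}\lfloor t/2^k\rfloor\le2t.$$

Up to and including the stopping time,

$$\tau_t=\max\Big\{\varepsilon,\ (\kappa/a)^t\,2^{\sum_{s\le t}j(s)}\Big\}\le\max\{\varepsilon,\rho^t\}.$$

The algorithm therefore stops by time $T$, with $\tau_t=\varepsilon$. ∎

**Theorem 1(a).** Let $\kappa_l=\theta^l\kappa$, with $\theta$ as in Proposition 3. Boosting at all levels $l\ge0$ would use the weight

$$\Lambda_\gamma=\sum_{l\ge0}\big[\psi((1+\gamma)\kappa_l)-\psi(\kappa_l)\big]\le\frac{\gamma}{1-\theta}\sum_{l\ge0}(\kappa_l-\kappa_{l+1})\,\psi'((1+\gamma)\kappa_l).$$

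The function $\psi'$ is 1-Lipschitz, and $(1+\gamma)\kappa_l$ is within $(\gamma+1-\theta)\kappa$ of every point of $[\kappa_{l+1},\kappa_l]$. The last sum is thus at most $\psi(\kappa)+(\gamma+1-\theta)\kappa^2$. Since $\theta=1-\gamma+O(\gamma^2)$,

$$\limsup_{\gamma\to0}\Lambda_\gamma\le\psi(\kappa)<\psi(a).$$

Fix $\gamma$ with $\Lambda_\gamma<\psi(a)$. Define $a'>0$ by $\psi(a')=\psi(a)-\Lambda_\gamma$, and choose $L$ with $4\kappa_L/a'\le1/2$. Split $M$ into the $L$ boosting masks and one mask of weight $\psi(a')$, all independent.

Apply Proposition 3 successively $L$ times, and write $\beta=\gamma^2/2\le1/2$. The resulting denoiser makes $(n+1)^L$ network calls and is $(\kappa_L,\varepsilon,\eta_L)$-accurate, where

$$\eta_L\le(3n)^{1+\beta+\beta^2+\cdots}\,\eta^{\beta^L}\le9n^2\eta^{\beta^L}.$$

The remaining mask is independent of the image and of this denoiser's side information. Theorem 2(a) completes the proof, with $c=\beta^L$. ∎

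**Corollary 1(a).** By continuity and compactness, $R(\sigma)/\sigma$ has a maximum below $a$ on some interval $[\varepsilon/a,\sigma_1]$ with $\sigma_1>1/a$. Choose $\kappa<a$ above this maximum, with $1/\kappa\le\sigma_1$. Replace the network's answer by $0$ whenever $\sigma\ge1/\kappa$. The result is $(\kappa,\varepsilon,\eta)$-accurate, so Theorem 1(a) applies. ∎

### A.5 Lower Bounds

Fix $b>a$ and put $g=(\Phi(b)-\Phi(a))/2$. On a set $I$ of $k$ pixels, let $x_i=\tau\xi_i$ with independent uniform signs $\xi_i$. Say that $q$ *passes on $I$* if $\xi_iq_i>0$ for at least $(\Phi(a)+g)k$ indices in $I$. We use three facts.

1. If $\sigma\le\tau/b$, then for every $\xi$ the vector $x+\sigma Z$ fails with probability at most $e^{-2g^2k}$. Indeed, the signs agree independently with probability at least $\Phi(b)$, and Hoeffding's inequality applies.
2. A vector computed without access to the unobserved signs in $I$ passes with probability at most $e^{-2g^2k}$. Those signs remain uniform, so the number of agreements is stochastically dominated by $\mathrm{Bin}(k,(1+\delta)/2)$. Here $(1+\delta)/2=\Phi(a)$.
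3. A vector that fails differs from $x$ by at least $\tau$ on at least $\Phi(-b)k$ pixels.

**Theorem 1(b).** Take $b=\kappa$, $\tau=1$ and $I=\{1,\ldots,n\}$. The network returns $x$ if its input passes, and $0$ otherwise. For $\sigma\ge1/\kappa$, its error is always at most $\kappa\sigma$. For smaller $\sigma$, fact 1 applies. Hence it is $(\kappa,0,e^{-2g^2n})$-accurate.

Run a method with $N$ calls against the oracle that always returns $0$. By fact 2, all its queries and its output fail, except with probability $(N+1)e^{-2g^2n}$. On that event, its run against the true network is identical, and fact 3 gives the error bound. Take $c=g^2/2$ and fix $\xi$ by averaging. ∎

**Corollary 1(b).** By continuity, choose $b>a$ with $R(\tau/b)\ge\tau$. Use the same construction with amplitude $\tau$. For $\sigma\ge\tau/b$, the network's error is at most $\tau\le R(\sigma)$. The rest of the argument is unchanged. ∎

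**Theorem 2(b).** Put $b=\kappa/\rho_0>a$ and $c=2g^2$. Choose disjoint sets $I_0,\ldots,I_T$ of size $k$. Set $x_i=\rho_0^l\xi_i$ on $I_l$, and $x_i=0$ elsewhere. The network always reveals $x$ on $I_0$. For $l\ge1$, it reveals $x$ on $I_l$ if its input passes on $I_{l-1}$. All other output coordinates are zero.

An error on $I_l$ can exceed $\kappa\sigma$ only if $\sigma<\rho_0^l/\kappa=\rho_0^{l-1}/b$. By fact 1, the network is $(\kappa,0,Te^{-ck})$-accurate.

Consider a comparison run in which the answers in round $t$ are set to zero on $I_t,\ldots,I_T$. Its queries in round $t$ use no unobserved signs from $I_{t-1},\ldots,I_T$, and its output uses none from $I_T$. By fact 2, except with probability $(NT+1)e^{-ck}$, each query in round $t$ fails on $I_{t-1},\ldots,I_{T-1}$ and the output fails on $I_T$. The true run then coincides with the comparison run, and its error is at least $\rho_0^T$. Fix $\xi$ by averaging. ∎

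### A.6 Theorem 3

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\delta$. Assume $\kappa^2<\delta\le1/16$, and set

$$h=\kappa^2/81=64\delta^2\log(e/\delta),\quad N=\lceil e^{hn}\rceil,\quad \alpha=e^{-hn/4},\quad \Delta=e^{-hn/8},\quad \lambda=8\delta .$$

Draw codewords $z_1,\ldots,z_N$ independently and uniformly from $\{\pm1\}^n$. Except with probability $N^2e^{-n/8}=e^{-\Omega(n)}$, they are *separated*: any two differ on at least $n/4$ pixels.

Let $\mathcal V$ consist of the vectors in $\{0,\pm1\}^n$ with at most $2\delta n$ nonzero entries. Then $|\mathcal V|\le(e/\delta)^{2\delta n}$, so $\lambda\log|\mathcal V|\le hn/4$. Let $\nu$ be the law of $G/2+BV/\lambda$, where $G\sim N(0,I)$, $B$ is a fair bit and $V$ is uniform on $\mathcal V$, all independent. The prior is

$$\pi=(1-\alpha)\,\mathrm{Unif}(z_1,\ldots,z_N)+\alpha\nu .$$

Write $D(q,\sigma)$ for its posterior mean.

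**(a)** The image is a codeword with probability $1-\alpha$. For a separated codebook, another codeword matches it on a mask of rate $\kappa^2$ with probability at most $Ne^{-\kappa^2n/4}=e^{-\Omega(n)}$.

**(b)** Fix a separated codebook. Let $q=x+\sigma Z$, and let $x'$ be a posterior draw given $q$. Then $x'\sim\pi$ and

$$\|D-x\|_\infty\le\mathbb E\big[\|x'-x\|_\infty\mid x,q\big].$$

The event that $x$ or $x'$ is not a codeword has probability at most $2\alpha$. By Cauchy–Schwarz, it contributes $e^{-\Omega(n)}$ to the mean of the right side. Outside this event, $\|x'-x\|_\infty\le2$, which is at most $8\sqrt h\,\sigma$ when $\sigma\ge1/(4\sqrt h)$.

For smaller $\sigma$, let $Q$ be the likelihood ratio of $z_l$ to $z_k$, with $l\ne k$. Then

$$\mathbb P(x'=z_l\mid x=z_k)\le\mathbb E\min\{1,Q\}\le\mathbb E\sqrt Q=e^{-\|z_k-z_l\|_2^2/(8\sigma^2)}\le e^{-2hn}.$$

Summing over $l$, we conclude that, uniformly in $\sigma$,

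$$\mathbb E\big(\|D-x\|_\infty-8\sqrt h\,\sigma\big)_+\le e^{-\Omega(n)}.$$

By Markov's inequality, this excess is $e^{-\Omega(n)}$ with probability $1-e^{-\Omega(n)}$. With probability $1-e^{-\Omega(n)}$, the added noise has sup norm at most $\Delta(2+\sigma\sqrt n)\sqrt n$. For small $c$, the two together are at most $\sqrt h\,\sigma$ whenever $\sigma\ge e^{-cn}/\kappa$. Since $\kappa=9\sqrt h$, this proves (b).

**(c)** We now average over the codebook. By symmetry, apart from an event of probability $\alpha$, we may take $x=z_1$. Put $\Gamma=\sqrt{hn/8}$. We first show that, for every $\sigma$, the posterior weight of $z_1$ is at most $2e^{-hn/4}$ whenever

$$y\in\mathcal V\qquad\text{and}\qquad\langle q,x-y\rangle\le\Gamma\|q\|_2 .\tag{7}$$

The likelihood of $z$ is proportional to $w(z)=\exp\big((\langle q,z\rangle-\|z\|_2^2/2)/\sigma^2\big)$. Change the law of $(G,B,V)$ as follows:

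- shift $G$ by $2\Gamma q/\|q\|_2$, with no shift if $q=0$;
- let $B=1$ with probability $\lambda$;
- set $V=y$ when $B=1$, and leave it uniform otherwise.

The relative entropy of the new law with respect to the old is at most

$$2\Gamma^2+\log2+\lambda\log|\mathcal V|\le hn/2+\log2 .$$

Under the new law, $z=G/2+BV/\lambda$ satisfies

$$\mathbb E\langle q,z\rangle=\Gamma\|q\|_2+\langle q,y\rangle\ge\langle q,x\rangle,\qquad \mathbb E\|z\|_2^2\le\frac n4+2\Gamma^2+\frac{2\|y\|_2^2}{\lambda}\le n=\|x\|_2^2.$$

By Jensen's inequality, $\log\int w\,d\nu$ is at least the new mean of $\log w$ minus the relative entropy. Hence $\int w\,d\nu\ge\frac12e^{-hn/2}w(x)$. The posterior weight of $z_1$ is therefore at most

$$\frac{w(x)/N}{\alpha\int w\,d\nu}\le2e^{-hn/4}.$$

Let $D^-$ be the posterior mean after deleting the term $z_1$ from the prior. Within each Gaussian component of $\nu$, the posterior mean is a convex combination of $q$ and the component's center. Thus $\|D^-\|_\infty\le\max\{\|q\|_\infty,1/\lambda\}$, and under (7),

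$$\|D-D^-\|_2\le2e^{-hn/4}\sqrt n\,(1+1/\lambda+\|q\|_\infty).$$

After the precision noise is added, the two answers are within total variation $O(\sqrt n\,e^{-hn/8})$.

Run the method with $D^-$ in place of $D$. Its queries then depend on $x$ only through the observed pixels. By Hoeffding's inequality, each query violates the second part of (7) with probability at most $e^{-hn/16}$. The first part fails with probability at most $e^{-\delta n/3}$. For small $c$, the runs with $D$ and $D^-$ can therefore be coupled call by call so that they agree with probability $1-e^{-\Omega(n)}$.

In the run with $D^-$, the number of correct output signs is dominated by $\mathrm{Bin}(n,(1+\delta)/2)$. It exceeds $3n/4$ with probability $e^{-\Omega(n)}$. By Markov's inequality, we can fix a separated codebook for which the resulting error bound holds. Decreasing $c$ completes the proof. ∎

### A.7 Corollaries 2 and 3

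Both proofs use $a\ge\delta$, which follows from $\delta=\int_{-a}^a\phi\le a\sqrt{2/\pi}$.

**Corollary 2.** Given $q=x+\sigma Z$, draw independent standard Gaussian vectors $\omega_1,\ldots,\omega_K$ with average $\bar\omega$. The vectors $q+\sigma\sqrt K(\omega_k-\bar\omega)$ are independent, each with law $N(x,K\sigma^2I)$. Denoise them and take the pixelwise median.

By Chebyshev's inequality, each answer errs at a given pixel by more than $2\kappa_0\sqrt K\sigma$ with probability at most $1/4$. By Hoeffding's inequality, the median is $(2\kappa_0\sqrt K,\varepsilon,ne^{-K/8})$-accurate. Theorem 2(a) applies with $\rho\le1/2$. ∎

**Corollary 3.** Since $1-\delta\le(1-\delta_0)^{K+1}$, we can split $M$ into $K+1$ independent masks of rate $\delta_0$. Define $\mathcal D(q,\sigma)$ by applying the update $K$ times, starting from $(q,\ell\sigma)$ and using the first $K$ masks in order.

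We have $\mathbb P(\|Z\|_\infty>\ell)\le\eta$. Hence $\mathcal D$ is $(\ell2^{-K},\varepsilon,(K+1)\eta)$-accurate, and $\ell2^{-K}\le\delta_0/8$. Apply Theorem 2(a) with the last mask. ∎

## References

[1] R. Liu, S. Cheng, Y. He, X. Fan, Z. Luo. Toward designing convergent deep operator splitting methods for task-specific nonconvex optimization. IJCAI, 2018.

[2] S. Venkatakrishnan, C. Bouman, B. Wohlberg. Plug-and-play priors for model based reconstruction. GlobalSIP, 2013.

[3] E. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang, W. Yin. Plug-and-play methods provably converge with properly trained denoisers. ICML, 2019.

[4] S. Hurault, A. Leclaire, N. Papadakis. Gradient step denoiser for convergent plug-and-play. ICLR, 2022.

[5] J. Liu, M. S. Asif, B. Wohlberg, U. Kamilov. Recovery analysis for plug-and-play priors using the restricted eigenvalue condition. NeurIPS, 2021.

[6] T. Wolf, J. Fadili, J. Guo, R. Y. He. Physics matters in PnP: recovery guarantees with the MMSE and NN denoisers. arXiv:2607.29525.

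[7] M. Renaud, J. Prost, A. Leclaire, N. Papadakis. Plug-and-play image restoration with stochastic denoising regularization. arXiv:2402.01779.

[8] C. Y. Park et al. Stochastic generative plug-and-play priors. arXiv:2604.03603.

[9] C. Metzler, A. Maleki, R. Baraniuk. From denoising to compressed sensing. IEEE Trans. Inf. Theory, 2016.

[10] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. Information and Inference, 2020.

[11] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.

[12] P. Jain, P. Netrapalli, S. Sanghavi. Low-rank matrix completion using alternating minimization. STOC, 2013.

[13] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. Found. Comput. Math., 2020.

[14] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.

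[15] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[16] D. Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist., 1953.

[17] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[18] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[19] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? J. ACM, 2011.

[20] G. Even, Z. Lotker, D. Ron, S. Smorodinsky. Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks. SIAM J. Comput., 2003.

[21] N. Nisan. Pseudorandom generators for space-bounded computation. Combinatorica, 1992.
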